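# Kendall's tau remembers the ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kendall correlation matrix of $p$ independent variables observed $n$ times obeys one Marčenko-Pastur law when $p\asymp n$ (Bandeira *et al.*, 2017) and a second one when $p\asymp n^2$ (Bousseyroux *et al.*, 2025). We ask how much of the sample survives in this matrix. We prove that for $p\ge Cn$ it determines, with high probability, all $pn$ ranks exactly, up to relabelling the observations and reversing all rankings at once. The linear order is optimal: if $p/n\to q$ with $0<q<(1+\sqrt3)/2$, then $\exp(\Omega(n^2\log n))$ inequivalent rank matrices typically share the same Kendall matrix.

## I. Introduction

Seen through its spectrum, a large Kendall correlation matrix $\boldsymbol\tau$ resembles a Wishart matrix. Bandeira *et al.* (2017) established this when the number $p$ of variables is proportional to the number $n$ of observations. Bousseyroux *et al.* (2025) exploited the fact that $\boldsymbol\tau$ is a Gram matrix in dimension $\binom n2$, and found a second Marčenko-Pastur (MP) law at $p\asymp n^2$.

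A Wishart matrix has forgotten the individual observations, since rotating them leaves it unchanged. Has the Kendall matrix forgotten them too? The answer decides whether one loses information by summarizing a sample through $\boldsymbol\tau$, and whether publishing $\boldsymbol\tau$ discloses the sample.

We have not found this question in the literature. The closest results recover a binary matrix from its Gram matrix. Kueng and Tropp (2019) do so for sign matrices whose columns are *Schur independent*, meaning that their pairwise entrywise products and the all-ones vector are linearly independent. Chen *et al.* (2021) treat random Boolean matrices with $r$ columns, $k$ ones per row and $\widetilde\Omega(rk)$ rows. Both give efficient algorithms, and both need at least as many rows as columns. For Kendall's tau this would mean $p\ge\binom n2$. Moreover, Schur independence fails for every $p$, because pairwise comparisons satisfy $v_{12}v_{23}+v_{23}v_{31}+v_{31}v_{12}=-1$.

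Theorem 2 shows that $\boldsymbol\tau$ determines the ranks throughout the quadratic regime, and in fact as soon as $p\ge Cn$. At that point the sign matrix being recovered has $p$ rows and of order $p^2$ columns. Theorem 3 shows that linearly many variables are necessary.

## II. Main result

***Rank matrices.*** Let $X$ be a $p\times n$ matrix with independent rows $X_1,\dots,X_p$, each an i.i.d. sample from a continuous law. Only ranks matter, so we take all entries uniform on $[0,1]$. For $x\in[0,1]^n$, let $r(x)$ be its vector of ranks and put $v(x)_{ij}=\operatorname{sign}(x_i-x_j)$. With $M=\binom n2$, the Kendall matrix has entries
$$\boldsymbol\tau_{kl}=\frac1M\sum_{i<j}v(X_k)_{ij}\,v(X_l)_{ij}.$$

**Definition 1.** A *symmetry* is a permutation of the columns of $X$, possibly followed by the entrywise map $X\mapsto1-X$. Two rank matrices are *equivalent* if a symmetry maps one to the other. We write $N(X)$ for the number of equivalence classes of $p\times n$ rank matrices having the same Kendall matrix as $X$.

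Symmetries preserve $\boldsymbol\tau$, so $N(X)=1$ is the strongest possible form of reconstruction.

***Reconstruction from Kendall's matrix.*** The following result serves as motivation and is not used in the proofs. Let $Y_q$ have the MP law with parameter $q$.

**Theorem 1** (Bandeira *et al.*, 2017; Bousseyroux *et al.*, 2025)**.** *The limiting spectral distribution of $\boldsymbol\tau$ is the law of $\frac13+\frac23Y_q$ if $p/n\to q>0$, and the law of $\frac13Y_{q'}$ if $p/M\to q'>0$.*

Our results are as follows.

**Theorem 2.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all $n\ge C_\alpha$ and all $p\ge C_\alpha n$,*
$$\mathbb P\big(N(X)=1\big)\ge1-n^{-\alpha}.$$

**Theorem 3.** *Let $q_*=(1+\sqrt3)/2$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, uniformly in $2\le p\le(q_*-\varepsilon)n$,*
$$\mathbb P\big(N(X)\ge n^{c_\varepsilon pn}\big)\to1\qquad(n\to\infty).$$

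Thus for $p\ge C_\alpha n$, every rank statistic invariant under the symmetries coincides, with high probability, with a function of $\boldsymbol\tau$. This includes Spearman's matrix, and also statistics involving many variables at once.

The constant $q_*$ combines the two MP laws. The integer matrix $M\boldsymbol\tau$ splits into two terms. The term behind the first law has rank below $n$ and off-diagonal entries of size $n^{3/2}$. The term behind the second has off-diagonal entries of size $n$. Let $q=p/n\ge1$ and count information in units of $n^2\log n$. Specifying $p^2/2$ integers of size $n$ costs $q^2/2$, and the extra factor $\sqrt n$ on the low-rank term costs $\frac12(q-\frac12)$. The ranks contain $q$ units, and the two amounts agree at $q=q_*$.

Such a count can only show that reconstruction is impossible. To prove Theorem 2, we compare two random data matrices with the same $\boldsymbol\tau$. A fourth-moment argument shows that they are roughly equal, apart from some observations being turned upside down. A cavity argument then shows that adding $\sqrt n$ variables halves the distance between them. Section III carries this out, and Section IV proves Theorem 3.

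## III. Proof of Theorem 2

***Hoeffding decomposition.*** We view $a\in\mathbb R^M$ as an antisymmetric array, with $\langle a,b\rangle=\sum_{i<j}a_{ij}b_{ij}$ and $(\operatorname{div}a)_i=\sum_ja_{ij}$. For $U\subset[n]$, the array $a|_U$ keeps the entries with both indices in $U$ and is zero elsewhere.

Let $\Pi$ be the orthogonal projection onto arrays of the form $(u_i-u_j)$, as in Jiang *et al.* (2011). Then $\|\Pi a\|^2=\|\operatorname{div}a\|^2/n$. With $\gamma^2=3/(n(n+1))$, define
$$g(x)=\gamma\operatorname{div}v(x)=\gamma\big(2r(x)-(n+1)\mathbf 1\big),\qquad h(x)=\sqrt3\,(1-\Pi)v(x).$$
Explicitly, $h_{ij}=\sqrt3\,[\operatorname{sign}(r_i-r_j)-2(r_i-r_j)/n]$. The norms $\|g\|^2=n-1$ and $\|h\|^2=\binom{n-1}2$ are constant. Let $G$ and $H$ be the matrices with rows $g_k=g(X_k)$ and $h_k=h(X_k)$. Then
$$3\langle v(x),v(y)\rangle=(n+1)\langle g(x),g(y)\rangle+\langle h(x),h(y)\rangle,\qquad 3M\boldsymbol\tau=(n+1)GG^\top+HH^\top.\tag{1}$$

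As in Bandeira *et al.* (2017), we also use the decomposition of Hoeffding (1948). With $\bar v(s,t)=\operatorname{sign}(s-t)-2(s-t)$, it reads
$$\langle v(x),a\rangle=\sum_i(\operatorname{div}a)_i(2x_i-1)+\sum_{i<j}a_{ij}\,\bar v(x_i,x_j).\tag{2}$$
For uniform $x$, the variables $2x_i-1$ and $\bar v(x_i,x_j)$ have variance $1/3$ and mean zero in each argument. By (2) and Appendix A, any $f(x)=\langle g(x),u\rangle+\langle h(x),b\rangle$ with $u\perp\mathbf 1$ satisfies
$$\mathbb Ef^2=\|u\|^2+\|(1-\Pi)b\|^2,\qquad\|f\|_{\psi_1}\le C\|f\|_{L^2}.\tag{3}$$

***Conventions.*** Write $p_*$ for the number of rows in Theorem 2. Arguing by contradiction, it suffices to treat an arbitrary sequence with $n\to\infty$ and $p_*/n\to\infty$, and to show that $\mathbb P(N>1)$ is *negligible*, that is, $O(n^{-\alpha})$ for every $\alpha$.

Put $p_0=\lfloor\min(p_*,n\log n)/2\rfloor$. Until the last step, all data matrices have between $p_0$ and $2p_0$ rows, and estimates are uniform in this range. We fix a large absolute constant $K$ and set
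$$\beta=K^{-20},\qquad\zeta=e^{-K},\qquad\chi(t)=\max(-K,\min(t,K)).$$
The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $K$. Terms $o(\cdot)$ refer to $n\to\infty$ with $K$ fixed. The restriction of $G$ to the rows in a set $I$ is written $G_I$.

***Typical data.*** For $T\subset[n]$, let $x^T$ be obtained from $x$ by replacing $x_i$ with $1-x_i$ for $i\in T$. We ignore the null set on which some $x^T$ has ties. Given $y\in[0,1]^n$, let
$$\mathcal A(y)=\big\{b=t\,(v(y')-v(y))|_U:\ y'\in[0,1]^n,\ U\subset[n],\ t\ge0,\ \|b\|\le1\big\}.$$
Let $\mathcal F(y)$ consist of the following functions of $x$:

- $\langle g(x),u\rangle+\langle h(x^T),b\rangle$, where $\|u\|\le1$, $T\subset[n]$ and $b\in\mathcal A(y^T)$;
- $\kappa_T(x,y)=\big[\langle h(x^T),h(y^T)\rangle-\langle h(x),h(y)\rangle\big]/\sqrt{n|T|}$, where $1\le|T|\le n/2$.

Given a sequence $\epsilon_n\to0$, a list of rows *represents* a class $\mathcal F$ if
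$$\big|\operatorname{Av}\Phi(f_1,f_2)-\mathbb E\Phi(f_1,f_2)\big|\le\epsilon_n$$
for all $f_1,f_2\in\mathcal F$ and all 1-Lipschitz $\Phi:\mathbb R^2\to\mathbb R$. Here $\operatorname{Av}$ is the average over the list.

Finally, let $y^0$ be uniform on $[0,1]^n$. Form $y^1$ and $y^2$ from $y^0$ by adding, modulo 1, independent noises uniform on $[-\sqrt\zeta,\sqrt\zeta]^n$.

**Definition 2.** A data matrix $X$ is *typical* if the following hold.

- **(T1)** $\|G^\top G/p-(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)\|\le\epsilon_n$ and $\|H\|^2\le\epsilon_nnp$. Also $|(r_i(X_k)-\frac12)/n-X_{ki}|\le\epsilon_n$ for all $k,i$.
- **(T2)** For each $l$, the rows other than $X_l$ represent $\mathcal F(X_l)$.
- **(T3)** With probability at least $1-1/n$ over $(y^1,y^2)$, the rows represent $\mathcal F(y^1)\cup\mathcal F(y^2)$.

Typicality is preserved by symmetries and by permutations of the rows. The next proposition is proved in Appendix B.

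**Proposition 1.** *Every $f\in\mathcal F(y)$ has $\|f\|_{\psi_1}\le C$. For a suitable $\epsilon_n\to0$, independent uniform rows represent any fixed $\mathcal F(y)\cup\mathcal F(y')$ with probability at least $1-e^{-n}$, and $X$ is typical except with negligible probability.*

Suppose that the rows of a typical matrix, or all but one of them, represent such a class. Let $J$ be any subset of this list omitting at most $5\beta p$ rows. For $f,f_1,f_2$ in the class:

- **(R1)** $\operatorname{Av}|f|\le C$, and $|f|>K$ on at most $Ce^{-cK}p$ rows.
- **(R2)** $\operatorname{Av}\chi(f_1)\chi(f_2)=\mathbb Ef_1f_2+O(e^{-cK})$.
- **(R3)** $p^{-1}\sum_J\chi(f_1)f_2=\mathbb Ef_1f_2+O(K^{-18})$.
- **(R4)** If $\mathbb Ef^2=1$, then $\sum_J|f|\ge p/(2K)$.
- **(R5)** $\|G_Ju\|^2=(1+O(K^{-18}))\,p\|u\|^2$ for all $u\perp\mathbf 1$.

Indeed, the $\psi_1$ bound gives (R1), (R2) and $\operatorname{Av}(|f|-K/2)_+\le Ce^{-cK}$. For (R3), replace $f_2$ by $\chi(f_2)$ and note that the omitted rows contribute $O(K^2\beta)$. Then (R4) follows from $|\chi|\le K$, and (R5) follows from (T1) and $f^2\ge\chi(f)f$.

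***Two samples with the same Kendall matrix.*** Primes and hats denote the objects attached to data matrices $X'$ and $\hat X$. The next proposition is proved in Appendix C.

**Proposition 2.** *Let $X,X'$ be typical with the same Kendall matrix. Then $\|G'-GL\|=o(\sqrt p)$ for some matrix $L$ with $\|L\|\le2$. After a symmetry is applied to $X'$, there is a set $T$ with $|T|\le n/2$ such that*
$$\max_i\|(G'-GD)e_i\|=o(\sqrt p),\tag{4}$$
*where $D$ is diagonal, with entries $-1$ on $T$ and $1$ elsewhere.*

We then call the pair *aligned*, with *reflected set* $T$. Put $U=[n]\setminus T$ and $\Delta_l=v(X'_l)-v(X_l)$. An aligned pair is *$\nu$-close* if $\|\Delta_l\|\le\nu$ for all but $\beta p$ rows. Appendix D shows that reflections cannot be the main difference between the two samples.

**Proposition 3.** *If an aligned pair has $\|\Delta_l|_U\|\le\rho$ for all but $\beta p$ rows, then $n|T|\le K^4\rho^2$. Since $\|\Delta_l\|^2\le\|\Delta_l|_U\|^2+4n|T|$, the pair is then $3K^2\rho$-close.*

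If $x$ and $x'$ order $i,j$ differently and $|r_i(x)-r_j(x)|>tn$, then the rank of $i$ or of $j$ changes by more than $tn/2$. Hence
$$\#\{\text{such pairs inside }U\}\le Cnt^{-2}\sum_{i\in U}\big(g_i(x')-g_i(x)\big)^2.\tag{5}$$
At most $tn^2$ pairs have a smaller rank gap. Letting $t\to0$ slowly, (4) and (5) give $\operatorname{Av}\|\Delta_l|_U\|^2=o(n^2)$. By Proposition 3, every aligned pair has $|T|=o(n)$ and is $\nu_0$-close for a deterministic $\nu_0=o(n)$. Since the columns of $G$ are nearly orthogonal, the aligning symmetry and the set $T$ are unique.

The following lemma uses the fact that a delocalized low-rank matrix cannot concentrate on a sparse set of entries, a principle familiar from Candès *et al.* (2011).

**Lemma 1.** *Let $X,X'$ be typical with the same Kendall matrix, and put*
$$S=H'H'^\top-HH^\top=(n+1)(GG^\top-G'G'^\top).$$
*Suppose $\|\Delta_l\|\le\nu$ on a set $I_0$ omitting at most $\beta p$ rows. There is $I\subset I_0$, omitting at most $2\beta p$ rows, with the following property. If $P'$ is the orthogonal projection onto the range of $G'_I$, then*
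$$S_{II}=Y+Z,\qquad Y=(n+1)G_IG_I^\top(1-P'),\qquad Z=S_{II}P',$$
*and $\|Y\|_F,\|Z\|_F\le CKp\nu$.*

*Proof.* The symmetric matrix $S$ has zero diagonal, and
$$S_{kl}=\sqrt3\langle\Delta_k,h'_l\rangle+\sqrt3\langle h_k,\Delta_l\rangle.$$
For $k,l\in I_0$ we have $-\Delta_k/\nu\in\mathcal A(X'_k)$ and $\Delta_l/\nu\in\mathcal A(X_l)$. Call an entry large if $|S_{kl}|>4K\nu$. By (T2) and (R1) for both matrices, $I_0\times I_0$ contains at most $Ce^{-cK}p^2\le\beta^2p^2$ large entries. Obtain $I$ by discarding the rows with more than $\beta p$ of them.

Clearly $S_{II}=Y+Z$ and $\|Y\|_F^2+\|Z\|_F^2=\|S_{II}\|_F^2$. The columns of $Y$ lie in the range of $G_I$, and the rows of $Z$ in that of $G'_I$. By (R5), such a vector has a fraction $O(K^{-18})$ of its squared norm on any $\beta p$ coordinates. Splitting the entries into small and large gives
$$\|S_{II}\|_F\le4Kp\nu+CK^{-9}\|S_{II}\|_F.\qquad\square$$

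***The cavity step.*** We now add one variable to each of two close samples. If its correlations with the old variables agree, the two new rows are usually much closer than the old ones.

**Proposition 4.** *Let $1\le\nu\le\nu_0$. To each $\nu$-close pair $(X,\hat X)$ one can attach a set $\mathcal R(X,\hat X)\subset[0,1]^n$ of volume at least $1-\beta/10$, with the following property.*

*Let $X$ and $X'$ both be $\nu$-close to $\hat X$, with reflected sets $T$ and $T'$. Suppose that $x\in\mathcal R(X,\hat X)$ and $x'\in\mathcal R(X',\hat X)$ satisfy $\langle v(X_k),v(x)\rangle=\langle v(X'_k),v(x')\rangle$ for every $k$. Then*
$$\|(v(x')-v(x))|_U\|\le K^{-4}\nu,\qquad\text{where }U=[n]\setminus(T\triangle T').$$

The proof contrasts noise stability with noise sensitivity, in the spirit of Benjamini *et al.* (1999). The error made in replacing $X$ by $\hat X$ hardly changes when $x$ is perturbed, whereas the set of nearly tied pairs of $x$ changes almost entirely. Swapping nearly tied pairs therefore cannot imitate that error.

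*Proof.* **Step 1: separating the error.** Apply Lemma 1 to $(X,\hat X)$ to get a set $I$. Project each column of $G_I$ onto the range of $\hat G_I$, and write
$$G_I=\hat G_I(D+\Omega)+R,$$
where the columns of $\Omega$ are orthogonal to $\mathbf 1$. Since $Y^\top=(n+1)RG_I^\top$, property (R5) gives $(n+1)\|R\|_F\le CK\sqrt p\,\nu$. By (1),
$$\big(3\langle v(X_k),v(x)\rangle\big)_{k\in I}=\hat H_Ih(x)+(n+1)\hat G_I(D+\Omega)g(x)+w(x),\tag{6}$$
where $w(x)=(H-\hat H)_Ih(x)+(n+1)Rg(x)$. Extend $w$ by zero outside $I$. By (3),
$$\mathbb E\|w(x)\|^2\le CK^2p\nu^2.\tag{7}$$

We claim that
$$n|T|\le3\nu^2,\qquad n\|\Omega\|_F^2=o(\nu^2).\tag{8}$$
For $k\in I$, the vector $\hat g_k-g_k=\gamma\operatorname{div}\Delta_k$ has squared Euclidean norm at most $3\nu^2/n$. Its $\ell^1$ norm is at most $\gamma\nu^2$, because $\Delta_k$ has entries in $\{0,\pm2\}$. By (4) and (R5), each column of $(G-\hat G)_I$ indexed by $T$ has squared norm at least $p$. This proves the first bound.

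Next, (4) and (R5) give $\max_i\|\Omega e_i\|=o(1)$, so the columns in $T$ contribute $o(\nu^2)$ to $n\|\Omega\|_F^2$. For $i\notin T$, (R4) gives
$$\|\Omega e_i\|\le\theta_i+2K\|Re_i\|/\sqrt p,\qquad\theta_i=2K\|(G-\hat G)_Ie_i\|_1/p.$$
Here $\max_{i\notin T}\theta_i=o(1)$ by (4), and $\sum_i\theta_i\le CK\nu^2/n$. Thus $n\sum_{i\notin T}\theta_i^2=o(\nu^2)$. Also $n\|R\|_F^2/p\le CK^2\nu^2/n$. This proves (8).

**Step 2: the error is nearly orthogonal to local swaps.** Call a pair $i,j$ *near* for $x$ if $|r_i(x)-r_j(x)|\le\zeta n$. Let $\mathcal N(x)$ be the finite set of unit vectors $b\in\mathcal A(x)$ whose part outside the near pairs has norm at most $\zeta$. Each index lies in at most $2\zeta n$ near pairs, so Cauchy–Schwarz gives
$$\|\Pi b\|\le3\sqrt\zeta\qquad\text{for }b\in\mathcal N(x).\tag{9}$$
Applying $\chi$ entrywise, we claim that
$$\mathbb E\max_{b\in\mathcal N(x)}\big|\langle w(x),\chi(\hat Hb)\rangle\big|\le Ce^{-cK}p\nu.\tag{10}$$
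Choose $b(x)$ and a sign so that the maximum equals $\langle w(x),\xi(x)\rangle$ with $\xi(x)=\pm\chi(\hat Hb(x))$. The left side of (10) is
$$\mathbb E\langle w(y^1)-w(y^0),\xi(y^1)\rangle+\mathbb E\big\langle w(y^0),\mathbb E[\xi(y^1)\mid y^0]\big\rangle.$$

Each coordinate of $w$ has the form (2). Passing from $y^0$ to $y^1$ changes each of $2x_i-1$ and $\bar v(x_i,x_j)$ by $O(\sqrt\zeta)$ in mean square, and these changes are orthogonal. Hence $\mathbb E\|w(y^1)-w(y^0)\|^2\le C\sqrt\zeta\,\mathbb E\|w\|^2$. By (7), the first term is at most $CK^2\zeta^{1/4}p\nu$.

The second term is at most $CK\sqrt p\,\nu\,\big(\mathbb E\langle\xi(y^1),\xi(y^2)\rangle\big)^{1/2}$. By (T3), (R2), (3) and (9),
$$p^{-1}\,\mathbb E\langle\xi(y^1),\xi(y^2)\rangle\le\mathbb E|\langle b(y^1),b(y^2)\rangle|+Ce^{-cK}.$$
Outside an event of probability $o(1)$, all near pairs for $y^2$ satisfy $|y^2_i-y^2_j|\le2\zeta$. Given $(y^0,y^1)$, any fixed pair satisfies this with probability at most $2\sqrt\zeta$. The part of $b(y^1)$ on such pairs thus has mean squared norm at most $2\sqrt\zeta$. Therefore $\mathbb E|\langle b(y^1),b(y^2)\rangle|\le C\zeta^{1/4}$, which proves (10).

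**Step 3: the set $\mathcal R$.** Let $\mathcal R(X,\hat X)$ consist of those $x$ for which:

1. the rows of $\hat X$ represent $\mathcal F(x)$;
2. $\|w(x)\|\le K^2\sqrt p\,\nu$;
3. $\|\Omega g(x)\|^2\le50\beta^{-1}\|\Omega\|_F^2$;
4. $|\langle w(x),\chi(\hat Hb)\rangle|\le K^{-7}p\nu$ for all $b\in\mathcal N(x)$.

Conditions 1, 3 and 4 fail with probabilities at most $1/n$, $\beta/50$ and $CK^7e^{-cK}$, by (T3), (3) and (10). By (3), (7) and Minkowski's inequality, the $L^s$ norm of $\|w\|$ is at most $CsK\sqrt p\,\nu$ for $s\ge2$. So condition 2 fails with probability at most $Ce^{-cK}$. For large $K$ the total is below $\beta/10$.

**Step 4: the two new rows differ by local swaps.** Put $\Delta=v(x')-v(x)$ and $a=\Delta|_U$, and suppose that $\|a\|>K^{-4}\nu$. By (8), $\|\Delta\|\le\|a\|+5\nu$. Subtracting the two versions of (6) gives
$$\sqrt3\,\hat H\Delta+\hat Gu=w(x)-w'(x')\qquad\text{on the rows }J=I\cap I',\tag{11}$$
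where $u$ is the projection onto $\mathbf 1^\perp$ of
$$(n+1)\big[(D'+\Omega')g(x')-(D+\Omega)g(x)\big].$$
Take $\ell^1$ norms in (11). By (R1), (R4) and condition 2,
$$\|u\|\le CK^3(\nu+\|a\|).\tag{12}$$

Now (8) gives $|\mathbf 1^\top Dg(x)|/\sqrt n\le4|T|/\sqrt n=o(\nu/\sqrt n)$, because $\nu=o(n)$. Condition 3 and (8) give $\|\Omega g(x)\|=o(\nu/\sqrt n)$. The primed quantities obey the same bounds. With (12) and $\nu<K^4\|a\|$, we obtain
$$n\,\|D'g(x')-Dg(x)\|^2=o(\|a\|^2).$$
The matrices $D$ and $D'$ agree on $U$. By (5), only $o(\|a\|^2)$ pairs in the support of $a$ fail to be near for $x$, and likewise for $x'$. Hence $b=a/\|a\|$ lies in $\mathcal N(x)$, and $-b$ lies in $\mathcal N(x')$.

**Step 5: the contradiction.** Take the inner product of (11) with $\xi=\chi(\hat Hb)$ over $J$. Since $\langle b,\Delta\rangle=\|a\|$, we get from (R3), (3) and (9) that
$$\frac1p\sum_{k\in J}\xi_k(\hat H\Delta)_k=\|a\|+O(K^{-18}\|\Delta\|),\qquad\frac1p\sum_{k\in J}\xi_k(\hat Gu)_k=O(K^{-18}\|u\|).$$
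By conditions 2 and 4,
$$\frac1p\Big|\sum_{k\in J}\xi_kw_k(x)\Big|\le K^{-7}\nu+K\sqrt{2\beta}\,K^2\nu=O(K^{-7}\nu).$$
The same holds for $w'(x')$, as $\chi$ is odd. With (12), this yields $\|a\|\le CK^{-7}(\nu+\|a\|)$. For large $K$ this contradicts $\|a\|>K^{-4}\nu$. $\square$

***Iteration.*** Given $\boldsymbol\tau$, let $X'$ be a conditionally independent copy of $X$. Then $X'$ also has independent uniform entries. This is the Nishimori identity of Bayesian inference (see Zdeborová and Krzakala, 2016).

For matrices with $p$ rows, let $\pi(p,\nu)$ be the probability that $X$ or $X'$ is atypical, or that the pair is not $\nu$-close after alignment. We have seen that $\pi(p_0,\nu_0)$ is negligible. With $m=\lceil\sqrt n\,\rceil$, we claim that
$$\pi(p+m,\nu/2)\le4\pi(p,\nu)+\text{negligible}\qquad(1\le\nu\le\nu_0).\tag{13}$$

Take a pair $(X,X')$ with $p+m$ rows. If both are typical, let $B$ be the set of rows with $\|\Delta_l|_U\|>K^{-4}\nu$ after alignment. Otherwise let $B=\emptyset$. By Proposition 3, it suffices to bound $\mathbb P(|B|>\beta(p+m))$.

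Let $X_{[p]}$ denote the first $p$ rows of $X$. Given $(X,X')$, draw $\hat X$ from the law of a $p$-row data matrix conditioned to have the Kendall matrix of $X_{[p]}$. Then $(X_{[p]},\hat X)$ has the law of a pair with $p$ rows, and is independent of the last $m$ rows of $X$. The same statements hold for $X'$.

Except with probability $2\pi(p,\nu)$, both $X_{[p]}$ and $X'_{[p]}$ are $\nu$-close to $\hat X$ after alignment. Apply the two aligning symmetries to all rows of $X$ and $X'$ respectively. Given $(X_{[p]},\hat X)$, the last $m$ rows of $X$ are still independent and uniform. Except with negligible probability, at most $\beta m/5$ of them fall outside $\mathcal R(X_{[p]},\hat X)$. The same holds for $X'$.

On the first $p$ rows, (4) gives $G'e_i=(DD')_{ii}Ge_i+o(\sqrt p)$. The columns of $G$ are nearly orthogonal on these rows, and $|T\triangle T'|=o(n)$. So if $X$ and $X'$ are typical, they are now aligned with each other, with reflected set $T\triangle T'$. By Proposition 4, at most $2\beta m/5$ of the last $m$ rows belong to $B$.

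On the other hand, the law of $B$ is invariant under permutations of the rows. Given $|B|>\beta(p+m)$, more than $\beta m/2$ of the last $m$ rows therefore belong to $B$ with probability at least $1/2$. This proves (13).

After at most $\log_2n$ applications of (13), we reach $\nu<2$ with some number $p_1\le2p_0$ of rows. The failure probability is still negligible, since $4^{\log_2n}=n^2$. A nonzero $\Delta_l$ has norm at least 2, so $\Delta_k=0$ for all but $\beta p_1$ rows.

***The remaining rows.*** Suppose that $\Delta_l\ne0$ for some $l\le p_1$. By (1) and (3), the function $x\mapsto\langle v(x),\Delta_l\rangle$, normalized in $L^2$, belongs to $\mathcal F(X_l)$. Since the Kendall matrices agree, it vanishes at every $X_k$ with $\Delta_k=0$. This contradicts (R4). So the two rank matrices with $p_1$ rows are equivalent, except with negligible probability.

Given $\boldsymbol\tau$, the rank matrix of $X'$ is uniform among those compatible with $\boldsymbol\tau$. Each equivalence class has $n!$ or $2\,n!$ elements. If $N>1$, then $X'$ lies outside the class of $X$ with conditional probability at least $1/3$. Hence $\mathbb P(N(X_{[p_1]})>1)$ is negligible.

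Now take all $p_*$ rows. After a symmetry, any rank matrix with the same Kendall matrix agrees with that of $X$ on the first $p_1$ rows. By Proposition 1, these rows represent $\mathcal F(X_l)$ for all $p_1<l\le\min(p_*,n^2)$, except with probability $n^2e^{-n}$. Property (R4) then forces agreement on those rows too.

If $p_*>n^2$, note that (3) and the Paley–Zygmund inequality give $\mathbb P(\langle v(x),a\rangle=0)\le1-c$ for every $a\ne0$. Except with probability $(n!)^2(1-c)^{n^2}$, any two distinct rankings are distinguished by their correlations with the first $n^2$ rows. This determines all further rows and proves Theorem 2. $\square$

## IV. Proof of Theorem 3

Let $\mathcal T$ be a set of matrices with $\mathbb P(\boldsymbol\tau\in\mathcal T)\to1$. The elements of $\mathcal T$ arising from fewer than $(n!)^p/(n|\mathcal T|)$ rank matrices have total probability at most $1/n$. So, with probability tending to one,
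$$N(X)\ge\frac{(n!)^{p-1}}{2n|\mathcal T|}.\tag{14}$$

For $p\le n/2$, let $\mathcal T$ contain all Kendall matrices. Each entry takes at most $n^2$ values, so $|\mathcal T|\le n^{p(p-1)}$, and (14) gives the result.

Now let $q=p/n\in[1/2,2]$. By (3),
$$\mathbb E\big\|HH^\top-\tbinom{n-1}2\mathrm{Id}\big\|_F^2=p(p-1)\tbinom{n-1}2.$$
With probability tending to one, this Frobenius norm is at most $n^2\log n$, and $\|G\|\le C\sqrt n$ by Appendix A. Write $GG^\top=LL^\top$, where $L$ is $p\times n$ and lower triangular. Then $\|L\|\le C\sqrt n$, $\|L\|_F\le2n$, and $L$ has $d=\sum_{k\le p}\min(k,n)$ free entries.

The possible $L$ have a Frobenius $\sqrt n$-net of size $(C\sqrt n)^d$. Moving $L$ to the net changes $(n+1)LL^\top$ by $O(n^2)$. By (1), the integer matrix $3M\boldsymbol\tau$ lies within distance $2n^2\log n$ of one of $(C\sqrt n)^d$ centres. By comparing volumes, a ball of this radius in dimension $\binom p2$ contains at most $(Cn\log n)^{\binom p2}$ integer points. We may therefore take
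$$\frac{\log|\mathcal T|}{n^2\log n}\le\sigma(q)+o(1),\qquad\sigma(q)=\begin{cases}\frac34q^2,&q\le1,\\[2pt]\frac12q^2+\frac12q-\frac14,&q\ge1.\end{cases}$$
The difference $q-\sigma(q)$ is bounded below by a positive constant on $[1/2,q_*-\varepsilon]$. Thus (14) completes the proof. $\square$

We conjecture that $q_*$ is the exact threshold, so that $N(X)=1$ with high probability once $p\ge(q_*+\varepsilon)n$. Our proof gives only a large constant. It also uses the exact entries of $\boldsymbol\tau$, and does not provide a polynomial-time reconstruction algorithm.

## Appendix A: Probability reminders

We write $\|f\|_{\psi_1}=\inf\{t:\mathbb Ee^{|f|/t}\le2\}$. This norm is equivalent to $\sup_{s\ge2}\|f\|_{L^s}/s$.

**Martingale moments** (Rio, 2009). Martingale differences satisfy $\|\sum d_j\|_{L^s}^2\le(s-1)\sum\|d_j\|_{L^s}^2$ for $s\ge2$.

Let $f=\sum_if_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j)$, where each term has mean zero in each argument. Apply the inequality to $d_j=f_j+\sum_{i<j}f_{ij}$, and then inside each $d_j$. This gives
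$$\|f\|_{\psi_1}^2\le C\Big(\sum_i\|f_i\|_\infty^2+\sum_{i<j}\|f_{ij}\|_\infty^2\Big).\tag{A1}$$

**Sub-Gaussian rows** (Vershynin, 2018, Theorem 4.6.1). Let a $p\times d$ matrix have independent, centred, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt d+t)$ of $\sqrt p$.

This applies to $G$ on $\mathbf 1^\perp$. Changing $x_i$ changes $\langle g(x),u\rangle$ by at most $C(|u_i|+\|u\|/\sqrt n)$, so $g$ is sub-Gaussian by McDiarmid's inequality.

**Matrix Chernoff bound** (Tropp, 2012). Let $W$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If $\mu=\|\mathbb EW\|$ and $t\ge e\mu$, then $\mathbb P(\|W\|\ge t)\le d\,(e\mu/t)^{t/R}$.

**Footrule inequality** (Diaconis and Graham, 1977). If two rank vectors $r,r'$ disagree on the order of exactly $d$ pairs, then $d\le\|r-r'\|_1\le2d$.

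## Appendix B: Proof of Proposition 1

*The kernels $\kappa_T$.* We prove that for every $y$ and $u$,
$$\|\kappa_T(\cdot,y)\|_{\psi_1}\le C,\qquad\mathbb E\,\kappa_T(x,y)^2\ge c,\qquad|\mathbb E\,\kappa_T(x,y)\langle g(x),u\rangle|\le C\|u\|/\sqrt n.\tag{B1}$$
Since $\operatorname{div}h=0$, equation (2) gives
$$\sqrt{n|T|}\;\kappa_T(x,y)=\sqrt3\sum_{i<j}\big[h_{ij}(y^T)\,\bar v(x_i^T,x_j^T)-h_{ij}(y)\,\bar v(x_i,x_j)\big].$$
Every term has mean zero in each argument. At most $n|T|$ terms involve an index in $T$, and each is bounded. The others have coefficients $h_{ij}(y^T)-h_{ij}(y)$, whose squares sum to at most $3\|v(y^T)-v(y)\|^2\le12n|T|$. So (A1) gives the first bound.

The function $\bar v(1-s,t)$ is symmetric and $\bar v(s,t)$ is antisymmetric, so they are orthogonal. Hence
$$n|T|\,\mathbb E\kappa_T^2\ge\sum_{i\in T,\,j\notin T}h_{ij}(y)^2.$$
We have $|h_{ij}|\ge1/10$ unless $|r_i-r_j|$ is within $n/20$ of $n/2$. For each $i$, this excludes at most $n/5+2$ of the at least $n/2$ indices outside $T$. The second bound follows.

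For the third, we may assume $u\perp\mathbf 1$. Then (2) reads
$$\langle g(x),u\rangle=\sqrt{\tfrac n{n+1}}\sum_iu_i\sqrt3\,(2x_i-1)+\text{a term of variance }\tfrac{\|u\|^2}{n+1},\tag{B2}$$
and $\kappa_T$ is orthogonal to the sum. The other members of $\mathcal F(y)$ have bounded $\psi_1$ norm by (3).

*Covering numbers.* We use the doubling property of the Kendall distance, established by Mao *et al.* (2017), and give a short proof of the form we need. Fix $U$ and the number $d\ge1$ of pairs in $U$ that $y$ and $y'$ order differently. By the footrule inequality, the possible rank vectors of $y'$ within $U$ lie in an $\ell^1$ ball of radius $2d$. For $\theta\le1$ they have an $\ell^1$ net of mesh $\theta^2d$ and size at most $(5/\theta^2)^n$, chosen among themselves. By the same inequality, this gives a Euclidean $\theta$-net of the corresponding unit vectors of $\mathcal A(y)$.

Now let $U$, $d$ and $T$ vary, and discretize $u$ and the length of $b$. By (3), for each $j\ge1$ the class $\mathcal F(y)\cup\mathcal F(y')$ has a $2^{-j}$-net $\mathcal F_j$ in $\psi_1$ norm, of size at most $e^{Cjn}$.

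*Chaining.* Let $f^{(j)}\in\mathcal F_j$ approximate $f$. Each increment $\delta=f^{(j+1)}-f^{(j)}$ has $\|\delta\|_{\psi_1}\le2^{1-j}$. By the exponential Markov inequality,
$$\mathbb P\big(\operatorname{Av}|\delta|>(j+1)2^{1-j}\big)\le e^{-jp}.$$
All our functions are constant on the cells of one finite partition of the cube, so $f^{(j)}\to f$ pointwise off a fixed null set. Since $p/n\to\infty$, a union bound gives $\operatorname{Av}|f-f^{(j)}|\le Cj2^{-j}$ for all $f$ and $j$, except with probability $e^{-p/2}$.

Fix $j$. Every 1-Lipschitz $\Phi$ with $\Phi(0)=0$ is within $2^{-j}+C(|s|+|t|-j)_+$ of a member of a fixed finite family of bounded functions of $(s,t)$. Apply Bernstein's inequality to this family and to $(|s|+|t|-j)_+$, for every pair in $\mathcal F_j$. All the averages are within $2^{-j}$ of their means, except with probability $C_je^{Cjn-c_jp}$. Letting $j\to\infty$ slowly proves the claim about representation.

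*Typicality.* Conditioning on $X_l$ gives (T2). Fubini's theorem and Markov's inequality give (T3). In (T1), the bound on $G$ follows from Appendix A with $t=\sqrt n$, and the bound on the ranks follows from Hoeffding's inequality.

For $H$, apply the matrix Chernoff bound to $H^\top H$ with $\mu=p$, $R=M$ and $t=n\sqrt{np}=o(np)$. Since $p\le n\log n$, the failure probability is at most $Mn^{-\sqrt{p/n}}$, which is negligible. $\square$

## Appendix C: Proof of Proposition 2

Let $P$ be the orthogonal projection onto the range of $G$. By (1),
$$(n+1)(1-P)G'G'^\top(1-P)\preceq(1-P)HH^\top(1-P).$$
So (T1) gives $\|(1-P)G'\|=o(\sqrt p)$. Write $PG'=GL$, where the columns of $L$ are orthogonal to $\mathbf 1$. By (T1), $\|L\|\le2$ and each column $u=Le_i$ has norm $1+o(1)$.

We now use the fourth-cumulant criterion of independent component analysis (Comon, 1994). Let $z_1,\dots,z_n$ be independent and uniform on $[-\sqrt3,\sqrt3]$. By (T3), the empirical law of the entries of $G'e_i$ is within $o(1)$ of the law of $z_1$ in Wasserstein distance. By (T3) and (B2), the empirical law of $Gu$ is within $o(1)$ of the law of $\sum_ju_jz_j$.

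Since $\|G'e_i-Gu\|=o(\sqrt p)$, the laws of $z_1$ and $\sum_ju_jz_j$ are within $o(1)$ of each other. Both have uniformly sub-Gaussian tails, so their fourth moments differ by $o(1)$:
$$3\|u\|^4-\tfrac65\sum_ju_j^4=\tfrac95+o(1).$$
Therefore $\sum_ju_j^4=1+o(1)$, and $u$ is within $o(1)$ of $\pm e_{j(i)}$ for some $j(i)$, uniformly in $i$. The columns of $G'$ are nearly orthogonal, so $i\mapsto j(i)$ is a permutation. Relabel the columns of $X'$ accordingly, and replace $X'$ by $1-X'$ if more than half of the signs are negative. $\square$

## Appendix D: Proof of Proposition 3

Put $\mu=\sqrt{n|T|}$ and suppose that $\mu>K^2\rho$. Let $I_0$ be the set of rows with $\|\Delta_l|_U\|\le\rho$. On $I_0$ we have $\|\Delta_l\|\le3\mu$. Lemma 1 gives $I\subset I_0$ and $S_{II}=Y+Z$ with
$$\|Y\|_F,\ \|Z\|_F\le CKp\mu.\tag{D1}$$

We first compare $X'$ with an exact reflection of $X$. Put
$$\tilde\Delta_l=v(X'_l)-v(X_l^T),\qquad\delta_{li}=\frac{r_i(X'_l)-1/2}n-(X_l^T)_i.$$
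By (4) and (T1), $\max_i\operatorname{Av}_l\delta_{li}^2=o(1)$. Fix $t>0$. If $(\tilde\Delta_l)_{ij}\ne0$, then either coordinates $i$ and $j$ of $X_l^T$ are within $t$ of each other, or one of $|\delta_{li}|,|\delta_{lj}|$ exceeds $t/2$. By (T1), the first case occurs for at most $Ctn$ indices $j$, given $l$ and $i$.

Since $t$ is arbitrary, $\tilde\Delta_l$ has on average $o(n|T|)$ nonzero entries involving $T$. Its other entries are those of $\Delta_l|_U$. Thus
$$\sum_{l\in I}\|\tilde\Delta_l\|\le2K^{-2}p\mu.$$

Let $\tilde S_{kl}=\mu\,\kappa_T(X_k,X_l)$. Both $S$ and $\tilde S$ have zero diagonal, and
$$S_{kl}-\tilde S_{kl}=\sqrt3\langle\tilde\Delta_k,h'_l\rangle+\sqrt3\langle h(X_k^T),\tilde\Delta_l\rangle.$$
After normalization, $-\tilde\Delta_k$ lies in $\mathcal A(X'_k)$ and $\tilde\Delta_l$ lies in $\mathcal A(X_l^T)$. So (T2) and (R1) give
$$\sum_{k,l\in I}|S_{kl}-\tilde S_{kl}|\le CK^{-2}p^2\mu.\tag{D2}$$

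We test against the symmetric matrix $\Xi=\big(\chi(\kappa_T(X_k,X_l))\big)_{k,l\in I}$, which also has zero diagonal. Applying (T2), (R3) and (B1) to each column gives
$$\langle\Xi,\tilde S_{II}\rangle\ge cp^2\mu,\qquad|\langle\Xi e_l,G_Iu\rangle|\le CK^{-18}p\|u\|\quad\text{for all }l\in I\text{ and }u.$$
Since $\|G'-GL\|=o(\sqrt p)$ and $\|\Xi e_l\|\le K\sqrt p$, the second bound also holds with $G'$ in place of $G$. The columns of $Y$ lie in the range of $G_I$, and the rows of $Z$ in that of $G'_I$. By (R5) and (D1),
$$|\langle\Xi,S_{II}\rangle|\le CK^{-18}p\,(\|Y\|_F+\|Z\|_F)\le CK^{-17}p^2\mu.$$
Together with (D2) and $|\Xi_{kl}|\le K$, this gives $c\le CK^{-1}+CK^{-17}$, which is false for large $K$. $\square$
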